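# Existence of Stationary Points for Minimax Problems with Nonconvex and Bilevel Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions for minimax bilevel problems are derived at local minimax points, which need not exist. Since the feasible sets are nonconvex, the usual fixed-point argument does not solve these conditions either. We determine which of them can always be satisfied. Firstly, we prove that every $C^1$ minimax problem over two arbitrary nonempty compact sets has a first-order stationary point whose value lies between the max-min and min-max values. Stationarity refers to a normal cone that mixes at most $k+1$ proximal normals, where $k$ is the dimension of the smaller player. The theorem extends to coupled constraints. Secondly, for complementarity constraints we obtain a C-stationary point that violates M-stationarity in at most $k$ indices, where $k$ is now the number of directions in which the minimizing player is nonconvex. Thirdly, for every strongly convex lower level satisfying MPCC-LICQ, we identify the smallest closed strengthening of C-stationarity that is always solvable. Finally, we show that neither the Mordukhovich nor the Clarke normal cone guarantees existence, and that the zero-sum structure is essential.

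## 1. Introduction

In many minimax models a player is confined to a nonconvex set, such as the solution graph of a lower-level problem. In this paper we consider
$$\min_{x\in X}\max_{w\in W(x)}f(x,w),\qquad
\begin{aligned}X&=\{x\in\mathbb R^n:p(x)\in C\},\\ W(x)&=\{w\in\mathbb R^m:q_j(x,w)\in D_j,\ j=1,\dots,J\},\end{aligned}\tag{1.1}$$
where $f,p,q_j$ are continuously differentiable and $C,D_j$ are closed. We ask whether the first-order optimality conditions of (1.1) have a solution.

### 1.1. Background

**Minimax bilevel optimization.** Motivated by market clearing in power systems, Hu, Wang, Dai and Tong [1] study
$$\min_{x\in X}\ \max_{\lambda\in\Lambda,\ y}\ f(x,y,\lambda)\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{y'\in Y}g(y',\lambda),\tag{1.2}$$
where $X,\Lambda,Y$ are convex and compact and $g(\cdot,\lambda)$ is convex. They replace the lower level by its KKT system and introduce a chain of increasingly weak conditions: S-, B-, M-, C- and W-stationarity. These are derived as necessary conditions at local minimax points.

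**The existence question.** In minimization over a compact set, a necessary condition is automatically solvable, because a minimizer exists. This reasoning fails for minimax problems. A global minimax point need not be stationary, and a local minimax point need not exist [13].

The difficulty already occurs in (1.2). Let $x,\lambda\in[-1,1]$, $Y=[0,2]$, $g=\frac12y^2-\lambda y$ and $f=-\frac12x^2+2y+\lambda(2x-1)$. This problem has no local minimax point and no S-, B- or M-stationary point (Example 4.2).

### 1.2. Related works

**Minimax optimization.** On a product of convex compact sets, stationary points exist by Brouwer's theorem; see [12]. Conditions for nonconvex and coupled constraints are given in [1, 9] at a presupposed local minimax point. Computing stationary points is hard even on boxes [3, 4], and we address existence only.

**Games with nonconvex constraints.** Multi-leader–follower games may have no Nash equilibrium [18], which motivated stationary solution concepts [10]. The closest existence results are the following.

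- Outrata [19] obtains Clarke-type stationary points when the follower's response is single-valued and Lipschitz; see also [6].
- Kulkarni and Shanbhag [16] treat games with a potential.
- Pang and Scutari [20] treat nonconvex side constraints under Slater-type and curvature conditions.
- Cornet and Czarnecki [8] solve generalized equations on compact sets that satisfy a nondegeneracy condition and have nonzero Euler characteristic.

For zero-sum games we need none of these hypotheses. We also obtain a sharper condition, which fails for general-sum games even in the setting of [19] (Example 4.5).

**Critical point theory.** C-stationarity governs the Morse theory of mathematical programs with complementarity constraints (MPCCs) [14, 22]. Our number of defects is the biactive part of the C-index used there.

Our proof uses three classical ideas: homological minimax levels [7, 21, 27], Morse index bounds at such levels [17], and Struwe's monotonicity trick [25]. For uncoupled constraints, the microlocal Morse lemma [15] suggests an existence statement in terms of microsupports; see [26] for the associated subdifferential. We know of no such statement in print, and we do not use sheaves. Theorem 4.1 is a minimax analogue of Ioffe's minimality theorem for subdifferentials [11].

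### 1.3. Contributions

Firstly, we introduce cones $N^0_D\subset N^1_D\subset\cdots$, where $N^0_D$ is the Mordukhovich normal cone and $N^k_D$ mixes at most $k+1$ proximal normals (Definition 2.3). The uncoupled case of our main result reads as follows.

**Theorem 1.1.** *Let $X\subset\mathbb R^n$ and $W\subset\mathbb R^m$ be nonempty compact sets, let $f\in C^1(\mathbb R^{n+m})$, and put $k=\min\{n,m\}$. There is $(\bar x,\bar w)\in X\times W$ such that*
$$-\nabla_xf(\bar x,\bar w)\in N^k_X(\bar x),\qquad\nabla_wf(\bar x,\bar w)\in N^k_W(\bar w),$$
$$\max_{W}\min_{X}f\ \le\ f(\bar x,\bar w)\ \le\ \min_{X}\max_{W}f.$$

Theorem 3.1 extends this to (1.1) and replaces the dimension by the number of nonconvex directions.

Secondly, we settle the existence question for the hierarchy of [1]. Call an index a *defect* if it satisfies the sign rule of C-stationarity but not that of M-stationarity. For (1.2), under the hypotheses of Theorem 3.5, the picture is as follows.

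| $f$ as a function of $x$ | always exists | may fail to exist |
|---|---|---|
| convex | M-stationary point | B-stationary point |
| convex along a subspace of codimension $k\ge1$ | C-stationary point with at most $k$ defects | C-stationary point with fewer than $k$ defects |

Thirdly, we show that the bound of $n$ defects is exact for *every* regular strongly convex lower level. No closed condition that discards an admissible multiplier remains solvable for all objectives (Theorem 4.1).

Finally, we show that deciding whether an M-stationary point exists is NP-complete, and we give a polynomial problem without Clarke stationary points.

### 1.4. Organization

Section 2 defines the stationarity conditions. Section 3 proves the existence theorem, and Section 4 shows that it is sharp. Section 5 gives applications and Section 6 concludes. Auxiliary proofs are in the appendices.

### 1.5. Notations

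We write $z=(x,w)$ and $Z=\{z:x\in X,\ w\in W(x)\}$. For a closed set $D$, $d_D$ is the distance function and $\Pi_D(u)$ is the set of points of $D$ nearest to $u$. A prime denotes a Jacobian, and "smooth" means $C^\infty$. The complementarity set is
$$K=\{(a,b)\in\mathbb R^2:a\ge0,\ b\ge0,\ ab=0\}.$$
Homology is singular with coefficients in $\mathbb Z_2$.

## 2. Problem properties and stationarity conditions

**Assumption 2.1.**

1. The maps $f,p,q_j$ are $C^1$, the sets $C,D_j$ are closed, and $Z$ is nonempty and compact.
2. There are a nonempty convex compact set $S\subset\mathbb R^m$ and a map $T:X\times S\rightrightarrows S$, with closed graph and nonempty convex values, such that $\operatorname{Fix}T:=\{(x,w):w\in T(x,w)\}\subset Z$.

Part 2 says that Kakutani's theorem certifies $W(x)\ne\emptyset$. In particular, $X$ is the projection of $Z$ and is compact. Part 2 is automatic when $W(x)$ is independent of $x$: take $T\equiv\{w_0\}$ for any feasible $w_0$. It also holds when $W(\cdot)$ has a continuous selection or has nonempty convex values. Put
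$$f_*=\min_{\operatorname{Fix}T}f,\qquad f^*=\inf_{x\in X}\max_{w\in W(x)}f(x,w).$$
Then $f_*\le f^*$. The next assumption specifies the integer $k$.

**Assumption 2.2.** Either $k=n$, or $0\le k<n$ and the following hold. The function $d_C^2\circ p$ is convex. There is a subspace $V\subset\mathbb R^n\times\{0\}$ of dimension $n-k$ such that, in a neighborhood of $Z$, $f$ is convex and each $q_j$ is constant on segments parallel to $V$.

For $k=n$ nothing is assumed, and we put $V=\{0\}$.

### 2.1. Minimax with geometric constraints

**Definition 2.3.** For a nonempty closed set $D$ and $k\in\{0,1,\dots,\infty\}$, let
$$E^k_D(u)=\{t(u-a):t\ge0,\ a\text{ is a convex combination of at most }k+1\text{ points of }\Pi_D(u)\}.$$
The *normal cone of order $k$* at $\bar u\in D$ is
$$N^k_D(\bar u)=\{\lim\eta^\nu:\ u^\nu\to\bar u,\ \eta^\nu\in E^k_D(u^\nu)\}.$$

The cone $N^0_D$ is the Mordukhovich normal cone [24], and $N^\infty_D$ is the cone of [8]. If projections near $\bar u$ are unique, as for convex sets and smooth manifolds, all orders give the usual normal cone. By Carathéodory's theorem, $N_D^\infty=N_D^l$ for $D\subset\mathbb R^l$.

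Put
$$\mathcal R(z,\xi,\eta)=\sum_jq_j'(z)^T\eta_j-\big(p'(x)^T\xi,\,0\big).$$

**Definition 2.4.** A *multiplier of order $k$* at $\bar z\in Z$ is a pair $(\xi,\eta)$ with $\xi\in N^\infty_C(p(\bar x))$ and $\eta_j\in N^{k_j}_{D_j}(q_j(\bar z))$, where $\sum_jk_j\le k$. The point $\bar z$ is *stationary of order $k$* if $\nabla f(\bar z)=\mathcal R(\bar z,\xi,\eta)$ for such a multiplier.

The point $\bar z\in Z$ is *asymptotically stationary of order $k$* if there are integers $k_j\ge0$ with $\sum_jk_j\le k$, and sequences $z^\nu\to\bar z$, $\xi^\nu\in E^\infty_C(p(x^\nu))$ and $\eta^\nu_j\in E^{k_j}_{D_j}(q_j(z^\nu))$, such that
$$\nabla f(z^\nu)-\mathcal R(z^\nu,\xi^\nu,\eta^\nu)\to0.$$

**Proposition 2.5.** *An asymptotically stationary point $\bar z$ of order $k$ is stationary of order $k$ in each of the following cases.*

*(a) No nonzero multiplier of order $k$ satisfies $\mathcal R(\bar z,\xi,\eta)=0$.*

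*(b) The maps $p,q_j$ are affine, and each of $C,D_j$ is a convex polyhedron or $K$.*

*Proof.* See Appendix A. ∎

By (a), a Fritz John condition of order $k$ holds at every asymptotically stationary point of order $k$.

### 2.2. Minimax with complementarity constraints

The projection onto $K$ is unique except at the points $(t,t)$ with $t>0$, where it consists of $(t,0)$ and $(0,t)$. Hence all orders agree away from the origin, and
$$N^0_K(0)=\{\eta:\eta^a\eta^b=0\}\cup\mathbb R^2_-,\qquad N^k_K(0)=N^0_K(0)\cup\mathbb R^2_+=\{\eta:\eta^a\eta^b\ge0\}\quad(k\ge1).\tag{2.1}$$
These are the sign rules of M- and C-stationarity, respectively.

Suppose $C$ is a convex polyhedron and each $D_j$ is a convex polyhedron or $K$. An index $j$ is *biactive* if $D_j=K$ and $q_j(\bar z)=0$. It is a *defect* if, in addition, both entries of $\eta_j$ are positive. By (2.1), **stationarity of order $k$ is C-stationarity with at most $k$ defects**, and order $0$ is M-stationarity.

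For bilevel problems, let $X=\{g_x\le0\}$, $\Lambda=\{g_\lambda\le0\}$, $Y=\{g_y\le0\}$ and $w=(y,\lambda,\mu)$. Define $W(x)$ by
$$g_\lambda(\lambda)\le0,\qquad H(x,y,\lambda)+g_y'(y)^T\mu=0,\qquad(-g_{y,i}(y),\mu_i)\in K\ \text{ for all }i.\tag{2.2}$$
The choice $H=\nabla_yg(y,\lambda)$ gives the reformulation of (1.2) in [1]. We also allow $H$ to depend on $x$ and to be nonmonotone. The stationarity equations are
$$\begin{aligned}\nabla_xf+g_x'^T\xi&=(\partial_xH)^Th,&\nabla_\lambda f&=g_\lambda'^T\eta^\lambda+(\partial_\lambda H)^Th,\\ \nabla_yf&=\Big(\partial_yH+\sum_i\mu_i\nabla^2g_{y,i}\Big)^Th-g_y'^T\eta^a,\qquad&0&=g_y'h+\eta^b.\end{aligned}\tag{2.3}$$
In the notation of [1], $(\eta^a,\eta^b)=-(\mu^y,\mu^m)$, $h=\mu^h$ and $\mu^c=0$.

If $\nabla_yf$ is replaced by $0$, the second line of (2.3) gives
$$h^T\Big(\partial_yH+\sum_i\mu_i\nabla^2g_{y,i}\Big)h=-\sum_i\eta^a_i\eta^b_i\le0.\tag{2.4}$$
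In that case $h=0$ whenever $\partial_yH$ is positive definite and $g_y$ is convex.

## 3. Model analysis and existence theorem

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, problem (1.1) has an asymptotically stationary point $\bar z$ of order $k$ with $f_*\le f(\bar z)\le f^*$.*

We penalize both players. A stationary point of the penalized game can be far from feasible, even when its value is moderate, because the two penalties have opposite signs. We therefore select a particular critical point by a minimax principle. Varying the penalty weights makes both penalties small there, and the Morse index of the point bounds the order.

### 3.1. A two-sided penalty method

We need three lemmas, which are proved in Appendix A.

**Lemma 3.2.** *Let $U$ be an open neighborhood of $\operatorname{Fix}T$, and let $S\subset\{|w|<R\}$. There is a smooth $n$-dimensional submanifold $\Sigma$ of $\mathbb R^{n+m}$, closed as a subset and without boundary, such that:*

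1. *$|w|\le R$ on $\Sigma$, and $\Sigma\cap(X\times\mathbb R^m)\subset U$;*
2. *the projection $\Sigma\to\mathbb R^n$ has degree one modulo $2$.*

**Lemma 3.3.** *Let $\Sigma$ be as above. Let $G_t(z)$ be smooth on $[0,\ell]\times\mathbb R^{n+m}$, nondecreasing in $t$, and a Morse function of $z$ for almost every $t$. Suppose that:*

1. *$|\nabla G_t(z)|\to\infty$ as $|z|\to\infty$, uniformly in $t$;*
2. *$G_0\ge\alpha$ on $\Sigma$, and $G_0\to+\infty$ at infinity on $\Sigma$;*
3. *$G_\ell(x_0,\cdot)\le\omega$ for some $x_0\in\mathbb R^n$.*

*Then some $G_t$ has a critical point $z$ at which its Hessian has exactly $n$ positive eigenvalues and*
$$\alpha\le G_t(z)\le\omega,\qquad\partial_tG_t(z)\le(\omega-\alpha)/\ell.$$

For a nonempty closed set $D$, fix a probability measure $\pi$ with support $D$ and define
$$\theta_{D,\beta}(u)=-\frac1\beta\log\int e^{-\beta|u-a|^2/2}\,d\pi(a).$$
Let $\pi_{\beta,u}$ be the probability measure proportional to $e^{-\beta|u-a|^2/2}d\pi(a)$.

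**Lemma 3.4.** *The function $\theta_{D,\beta}$ is smooth and nonnegative, and*
$$\nabla\theta_{D,\beta}(u)=u-\operatorname{mean}(\pi_{\beta,u}),\qquad\nabla^2\theta_{D,\beta}(u)=I-\beta\operatorname{Cov}(\pi_{\beta,u}).$$
*As $\beta\to\infty$, it converges to $\frac12d_D^2$ uniformly on compact sets. If $\beta_\nu\to\infty$ and $u_\nu\to u$, then along a subsequence the mean and covariance of $\pi_{\beta_\nu,u_\nu}$ converge to those of a probability measure on $\Pi_D(u)$.*

**Proof of Theorem 3.1.**

*Step 1: the penalties.* Choose $R\ge1$ so that $Z\subset\{|x|<R,\ |w|<R\}$ and $S\subset\{|w|<R\}$. Multiply $f,p,q_j$ by cutoffs, so that they have compact support in their own variables and are unchanged for $|x|,|w|\le R$. Let $\kappa\ge0$ be a smooth radial function that vanishes exactly on the closed ball of radius $R$ and equals $|\cdot|^2$ far away. Put
$$e_C(x)=\tfrac12d_C^2(p(x)),\qquad P(x)=e_C(x)+\kappa(x),\qquad Q(z)=\sum_j\tfrac12d_{D_j}^2(q_j(z))+\kappa(w).$$
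Then $X=\{P=0\}$, and $W(x)=\{w:Q(x,w)=0\}$ for $x\in X$.

The compact sets $\{P+Q\le\varepsilon\}$ decrease to $Z$ as $\varepsilon\downarrow0$. Fix $\varepsilon>0$ so small that this set lies in an open set $O\subset\{|x|<R,\ |w|<R\}$ on which the properties in Assumption 2.2 hold.

*Step 2: the weights.* Put
$$\delta=\varepsilon/R^2,\qquad\alpha=f_*-2\varepsilon,\qquad\omega=f^*+4\varepsilon,\qquad\ell=(\omega-\alpha)/\varepsilon.$$
Choose $x_0\in X$ with $\max_{W(x_0)}f(x_0,\cdot)\le f^*+\varepsilon$. The function $f$ is bounded, and $Q(x_0,\cdot)$ is coercive and vanishes only on $W(x_0)$. So there is $\rho\ge1$ with
$$f(x_0,\cdot)-\rho Q(x_0,\cdot)\le f^*+2\varepsilon.$$

Apply Lemma 3.2 with $U=\{f-\rho e^\ell Q>f_*-\varepsilon\}$. The function $f-\rho e^\ell Q$ is bounded on $\Sigma$. The projection of $\Sigma\setminus U$ is closed and misses $X$, so $P$ has a positive lower bound there. Hence there is $\sigma\ge1$ with
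$$f+\sigma P-\rho e^\ell Q\ge f_*-\varepsilon\quad\text{on }\Sigma.$$

For $t\in[0,\ell]$ define
$$F_t(z)=f(z)+\delta|x|^2+\sigma_tP(x)-\rho_tQ(z),\qquad\sigma_t=\sigma e^t,\quad\rho_t=\rho e^{\ell-t}.$$
Then $\partial_tF_t=\sigma_tP+\rho_tQ$ is the *sum* of the two penalties. Moreover,
$$F_0\ge f_*-\varepsilon+\delta|x|^2\ \text{ on }\Sigma,\qquad F_\ell(x_0,\cdot)\le f^*+3\varepsilon.\tag{3.1}$$

*Step 3: smoothing.* Let $f^\nu,e_C^\nu,q_j^\nu$ be mollifications at radius $1/\nu$. Let $L_\nu\ge1$ bound their second derivatives, and put $\beta_\nu=\nu L_\nu^2$. Define $F^\nu_t$ as $F_t$, with $f,P,Q$ replaced by
$$f^\nu,\qquad P^\nu=e_C^\nu+\kappa(x),\qquad Q^\nu=\sum_j\theta_{D_j,\beta_\nu}\circ q^\nu_j+\kappa(w).$$
The functions $P^\nu,Q^\nu$ are nonnegative. By Lemma 3.4, the three replacements converge uniformly to $f,P,Q$.

By Sard's and Fubini's theorems, there are vectors $v_\nu\to0$ such that $G^\nu_t(z)=F^\nu_t(z)-\langle v_\nu,z\rangle$ is Morse for almost every $t$. The terms involving $\kappa$ give hypothesis 1 of Lemma 3.3. For large $\nu$, hypotheses 2 and 3 follow from (3.1) and the quadratic growth of $\kappa(w)$.

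We obtain $t_\nu$ and a critical point $z_\nu$ of $G^\nu_{t_\nu}$. Its Hessian $\mathcal H_\nu$ has exactly $n$ positive eigenvalues, and
$$\alpha\le G^\nu_{t_\nu}(z_\nu)\le\omega,\qquad\sigma_{t_\nu}P^\nu(x_\nu)+\rho_{t_\nu}Q^\nu(z_\nu)\le\varepsilon.$$
The points $z_\nu$ are bounded. Passing to a subsequence, $(t_\nu,z_\nu)\to(t,z)$, and
$$P(x)+Q(z)\le\varepsilon,\qquad f_*-4\varepsilon\le f(z)\le f^*+5\varepsilon.\tag{3.2}$$
In particular $z\in O$, where the cutoffs and $\kappa$ have no effect.

*Step 4: the limiting equation.* The function $e_C$ is Lipschitz. For $c\in\Pi_C(p(\tilde x))$, the function $\frac12|p(\cdot)-c|^2$ touches $e_C$ from above at $\tilde x$. Thus $\nabla e_C(\tilde x)=p'(\tilde x)^T(p(\tilde x)-c)$ wherever the gradient exists.

The vector $\nabla e_C^\nu(x_\nu)$ is an average of such gradients at points tending to $x$. The map $\Pi_C$ is locally bounded and has closed graph. So a subsequence of these vectors converges to $p'(x)^T(p(x)-\bar c)$ with $\bar c\in\operatorname{conv}\Pi_C(p(x))$.

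Along a further subsequence, Lemma 3.4 gives limiting probability measures $\pi_j$ on $\Pi_{D_j}(q_j(z))$, with means $\bar a_j$. The equation $\nabla G^\nu_{t_\nu}(z_\nu)=0$ yields in the limit
$$\nabla f(z)+(2\delta x,0)=\mathcal R(z,\xi,\eta),\qquad\xi=\sigma_t(p(x)-\bar c),\quad\eta_j=\rho_t(q_j(z)-\bar a_j).\tag{3.3}$$

*Step 5: a rank bound.* By Lemma 3.4,
$$\mathcal H_\nu=\mathcal H^0_\nu+\rho_{t_\nu}\beta_\nu\Gamma_\nu,\qquad\|\mathcal H^0_\nu\|=O(L_\nu),$$
where $\Gamma_\nu$ collects the covariance terms and
$$\Gamma_\nu\to\Gamma=\sum_jq_j'(z)^T\operatorname{Cov}(\pi_j)\,q_j'(z)\succeq0.$$
We claim that $\operatorname{rank}\Gamma\le k$.

Mollification preserves convexity and constancy along $V$ near $z$. For large $\nu$, therefore, $\Gamma_\nu$ vanishes on $V$ and $u^T\mathcal H^0_\nu u\ge2\delta|u|^2$ for $u\in V$. In particular, $V$ is orthogonal to $\operatorname{range}\Gamma$. There is $\gamma>0$ such that, for $u\in V$, $v\in\operatorname{range}\Gamma$ and large $\nu$,
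$$(u+v)^T\mathcal H_\nu(u+v)\ge2\delta|u|^2-O(L_\nu)\big(|u||v|+|v|^2\big)+\gamma\nu L_\nu^2|v|^2.$$
The right side is positive definite for large $\nu$. Since $\mathcal H_\nu$ has only $n$ positive eigenvalues, $(n-k)+\operatorname{rank}\Gamma\le n$. This proves the claim.

*Step 6: from rank to order.* The covariance of the image of $\pi_j$ under $q_j'(z)^T$ is dominated by $\Gamma$. Hence $q_j'(z)^T\operatorname{supp}\pi_j$ lies in a translate of $\operatorname{range}\Gamma$.

Write $\bar a_j$ as a convex combination of finitely many points $a_{ji}\in\operatorname{supp}\pi_j$. As in the proof of the Shapley–Folkman lemma, consider the nonempty polytope of weights $\vartheta_{ji}\ge0$ satisfying
$$\sum_i\vartheta_{ji}=1\quad(j=1,\dots,J),\qquad\sum_{j,i}\vartheta_{ji}\,q_j'(z)^T(a_{ji}-\bar a_j)=0.$$
The last equation takes values in $\operatorname{range}\Gamma$, so the system has rank at most $J+k$. A vertex thus has at most $J+k$ nonzero weights.

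Replace each $\bar a_j$ by $\sum_i\vartheta_{ji}a_{ji}$ for such a vertex. Then (3.3) still holds, and now $\eta_j\in E^{k_j}_{D_j}(q_j(z))$ with $\sum_jk_j\le k$. Also $\xi\in E_C^\infty(p(x))$ and $|2\delta x|\le2\varepsilon$.

Finally, let $\varepsilon\downarrow0$ along a sequence for which $(k_j)$ is constant and $z$ converges. By (3.2) and (3.3), the limit has the required properties. ∎

**Proof of Theorem 1.1.** Suppose $n\le m$. Take $p(x)=x$, $C=X$, $q_1(x,w)=w$ and $D_1=W$. Let $T\equiv\{w_0\}$, where $w_0$ attains $\max_W\min_Xf$. Here $\mathcal R=(-\xi,\eta_1)$, so Proposition 2.5(a) applies. The result follows from Theorem 3.1 with $k=n$ and from $N^\infty_X=N^n_X$. If $m<n$, exchange the players and replace $f$ by $-f$. ∎

### 3.2. Minimax bilevel problems

**Theorem 3.5.** *In (2.2), let $f,H,g_x,g_\lambda$ be $C^1$ and let $g_y$ be $C^2$. Let $g_x,g_\lambda,g_y$ be convex, let $X,\Lambda,Y$ be nonempty and compact, and let $Y$ have a Slater point. Assume one of the following.*

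*(i) The maps $H,g_x,g_\lambda,g_y$ are affine.*

*(ii) The matrix $\partial_yH$ is positive definite, the active gradients of $g_y$ are linearly independent on $Y$, and $X,\Lambda$ have Slater points.*

*Then there is a C-stationary point with at most $n$ defects and value at most $f^*$.*

*Suppose also that $H$ is independent of $x$ and that $f$ is convex in $x$ along a subspace of codimension $k$. Then there is a C-stationary point with at most $k$ defects whose value lies between the max-min and min-max values. In particular, an M-stationary point exists when $f$ is convex in $x$.*

*Without (i) and (ii), these conclusions hold in Fritz John form.*

*Proof.* Let $\hat y$ be a Slater point of $Y$. Convexity and (2.2) give
$$\sum_i\mu_i|g_{y,i}(\hat y)|\le\langle H(x,y,\lambda),\hat y-y\rangle.$$
Hence $Z$ is compact.

Fix $\lambda_0\in\Lambda$. Let $T(x,w)$ be the set of triples $(\tilde y,\lambda_0,\tilde\mu)$ for which $(\tilde y,\tilde\mu)$ is a KKT pair of the convex program
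$$\min_{\tilde y\in Y}\ \tfrac12|\tilde y-y|^2+\langle H(x,y,\lambda_0),\tilde y\rangle.$$
This map has closed graph and nonempty convex values. The same estimate bounds $\tilde\mu$ uniformly, so we may take $S$ to be the product of $Y\times\{\lambda_0\}$ and a large box. Fixed points of $T$ satisfy (2.2), so Assumption 2.1 holds. If $H$ is independent of $x$, use instead $T\equiv\{w_0\}$ with $w_0$ attaining the max-min value.

The function $d_C^2\circ p=\sum_i\max\{g_{x,i},0\}^2$ is convex. Thus Theorem 3.1 applies with the stated value of $k$.

In case (i), use Proposition 2.5(b). In case (ii), suppose (2.3) holds with $\nabla f$ replaced by $0$. Then (2.4) gives $h=0$, and hence $\eta^b=0$. Linear independence gives $\eta^a=0$, and the Slater conditions give $\xi=0$ and $\eta^\lambda=0$. So Proposition 2.5(a) applies. ∎

*Remark 3.6.* If $W$ is independent of $x$ and $f$ is strictly convex in $x$, a classical argument gives more. By Danskin's theorem, $\min_Xf(\cdot,w)$ is differentiable in $w$. Its maximizer over $W$, with the corresponding $x$, is B-stationary in the sense that neither player has an improving tangent direction. Example 4.2 shows that convexity alone does not suffice for this.

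## 4. Sharpness of the existence theorem

### 4.1. The smallest solvable condition

Consider (2.2) with $H=\nabla_yg(y,\lambda)$, and let $X$ be the unit ball of $\mathbb R^n$. We make the following assumptions on the lower level.

- The functions $g,g_y,g_\lambda$ are smooth, $g_y,g_\lambda$ are convex, and $\nabla^2_{yy}g\succ0$.
- The sets $Y,\Lambda$ are nonempty and compact, and $Y$ has a Slater point.
- MPCC-LICQ holds. That is, at each point of $W$, the gradients of all constraint functions in (2.2) that vanish there are linearly independent.

Let $\mathcal C^k$ be the set of pairs $(w,v)$, $w\in W$, such that the last three equations of (2.3) hold with $\nabla_{(y,\lambda)}f$ replaced by $v$, for a multiplier with at most $k$ defects. Thus $\mathcal C^0$ describes M-stationarity and $\mathcal C^\infty$ describes C-stationarity.

A set $\mathcal N\subset\mathcal C^\infty$ is *solvable* if every smooth $f(x,y,\lambda)$ admits a point $(x,w)\in X\times W$ with
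$$-\nabla_xf\in N^0_X(x),\qquad(w,\nabla_{(y,\lambda)}f)\in\mathcal N.$$

**Theorem 4.1.** *For every such lower level, $\mathcal C^n$ is the smallest closed solvable subset of $\mathcal C^\infty$.*

*Proof.* See Appendix B. ∎

### 4.2. Explicit examples

The bilevel examples use $g=\frac12|y|^2-\lambda^Ty$ on a box $[0,\bar y]^d$ whose upper bounds are never active. Then
$$y_i=\max\{\lambda_i,0\},\qquad(a_i,b_i):=(y_i,\,y_i-\lambda_i)\in K,\qquad\lambda_i=a_i-b_i.$$
We write $|\lambda_i|$ for the linear function $2y_i-\lambda_i=a_i+b_i$. If $\lambda_i=0$ and no active constraint of $\Lambda$ involves $\lambda_i$, then (2.3) gives $(\eta^a_i,\eta_i^b)=(\partial_{a_i}f,\partial_{b_i}f)$.

**Example 4.2 (the number of defects).** For $\theta\in\{0,-1\}$ and $c\in[0,1]$, consider
$$\phi_{\theta,c}=\tfrac12\theta x^2+2x\lambda+c|\lambda|,\qquad x,\lambda\in[-1,1].$$
Suppose a C-stationary point has $\lambda>0$. The maximizer requires $2x+c\ge0$, with equality unless $\lambda=1$. Thus $x\ne-1$, so the minimizer requires $\theta x+2\lambda\le0$. This forces $\theta=-1$ and $x\ge2\lambda>0$. Then $\lambda\le\frac12$ and $2x+c>0$, a contradiction. The case $\lambda<0$ is symmetric.

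Hence $\lambda=0$. The multipliers are $(c+2x,c-2x)$, so $|x|\le c/2$. If $\theta=-1$, the minimizer also requires $x=0$.

Now add $k$ independent copies of $\phi_{-1,1}$ and $n-k$ copies of $\phi_{0,1}$. The sum is convex in $x$ along a subspace of codimension $k$, and every C-stationary point has at least $k$ defects. Even for $k=0$, each pair of multipliers has a positive entry. So there is no B-stationary point, and hence no local minimax point.

**Proposition 4.3.** *For rational quadratic $f$, strongly convex quadratic $g(\cdot,\lambda)$ with affine $\nabla_yg$, and polytopes $X,\Lambda,Y$, it is NP-complete to decide whether (1.2) has an M-stationary point. This holds even for $n=1$.*

*Proof.* Once the active sets and multiplier signs are guessed, (2.2) and (2.3) form a linear system. So the problem is in NP.

Given an instance $s_1,\dots,s_N$ of PARTITION, let $X=[-1,1]$ and
$$\Lambda=\Big\{\lambda\in[-1,1]^{N+1}:\sum_{i\ge1}s_i\lambda_i=0\Big\},\qquad c=1-\frac1N\sum_{i\ge1}|\lambda_i|,\qquad f=\phi_{-1,c}(x,\lambda_0).$$
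By Example 4.2, every C-stationary point has $x=\lambda_0=0$, with multipliers $(c,c)$ at index $0$. M-stationarity therefore requires $c=0$, which means that $(\lambda_i)_{i\ge1}$ is a partition. Conversely, a partition together with $x=\lambda_0=0$ gives a feasible point with $\nabla f=0$. ∎

For ordinary bilevel programs, gap-function methods that reach C-stationary points can be modified to reach M-stationary points [2]. These examples exclude any such guarantee for (1.2).

**Example 4.4 (Clarke stationary points need not exist).** Let $X=[-1,1]$ and
$$W=\{(a,b)\in[-1,1]^2:b\le0\text{ or }|a|\ge b^2/2\},\qquad f=-\tfrac12x^2+2xa-\tfrac1{20}\big(b+x^2-\tfrac12\big)^2.$$
Then $\partial_af=2x$, $\partial_bf=\frac1{10}(\frac12-x^2-b)$, and $\partial_xf=2a-\gamma x$ with $\gamma=\gamma(x,b)\in[0.7,1.3]$. Away from $w=0$, Clarke stationarity is the usual KKT condition. By symmetry it suffices to consider $a\ge0$.

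- If $a>0$, the minimizer requires either $x>0$ and $a<1$, or $x=-1$. In the first case the maximizer can increase $a$. In the second, the constraint $a\ge b^2/2$ must be active with $b>0$ and a positive multiplier. This requires $\partial_bf>0$, which is false.
- If $a=0$ and $b<0$, the maximizer requires $x=0$, and can then increase $b$.
- If $w=0$, the minimizer requires $x\in\{-1,0,1\}$, so $\partial_bf\ne0$. The Mordukhovich and Clarke normal cones at $0$ both equal $\mathbb R\times\{0\}$.

So no Clarke stationary point exists. However, a point $(0,t)$ with small $t>0$ has two nearest points in $W$, and their midpoint lies directly below it. Hence $(0,1)\in N^1_W(0)$, and the origin is stationary of order $1$, in agreement with Theorem 1.1.

**Example 4.5 (general-sum games).** On a product of two circles, the objectives $\cos(x-w)$ and $\sin(x-w)$ have no stationary equilibrium. So existence depends on the zero-sum structure.

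The bound on defects does too. Fix an even $k\ge2$, and put $c_i=2(k+1-i)$ and $M=4k+4$. Player 1 chooses $|x|\le2k+1$ to minimize the strongly convex function
$$\tfrac12x^2+x\sum_{i=1}^k(-1)^{i-1}M^{k+1-i}\lambda_i.$$
Player 2 chooses $\lambda\in[-4k-2,4k+2]^k$ to maximize $\sum_i\big(c_i|\lambda_i|-\frac12\lambda_i^2+x\lambda_i\big)$.

C-stationarity for player 2 means that, for each $i$,
$$\lambda_i=x+c_i>0,\quad\text{or}\quad\lambda_i=x-c_i<0,\quad\text{or}\quad\lambda_i=0\text{ and }|x|\le c_i.$$
With $\lambda_{k+1}:=x$, the derivative of player 1 is $\psi=\sum_{i\le k+1}(-1)^{i-1}M^{k+1-i}\lambda_i$.

Suppose $(x,\lambda)\ne0$, and let $i$ be the first index with $\lambda_i\ne0$. If $i=k+1$ or $|\lambda_i|\ge1$, the $i$th term dominates $\psi$. Otherwise the alternatives above force $\lambda_{i+1}$ to have the opposite sign and modulus at least $1$. Terms $i$ and $i+1$ then have the same sign and dominate the rest.

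Thus $\psi\ne0$, and at the endpoints of the $x$-interval $\psi$ has the sign of $x$. The only C-stationary equilibrium is the origin. It has $k$ defects, although player 1 is scalar and strongly convex.

**Example 4.6 (Assumption 2.1(2) cannot be dropped).** Let $X=[-1,1]$, $f=xw$ and
$$W(x)=\{w:-1\le x-w\le1,\ (1+w,1-w)\in K\}.$$
Every $W(x)$ is nonempty. On the branch $w=1$, the $x$-component of $\nabla f-\mathcal R$ is at least $1$. On the branch $w=-1$, it is at most $-1$. So there is no stationary point, and by Proposition 2.5(b) no asymptotically stationary point.

## 5. Applications

### 5.1. Market clearing in power systems

The model of [1] has objective $c_1^Tx+\lambda^T(Ax+By-b)$, lower-level objective $(\lambda+c_2)^Ty$, and polytopes $X,Y$. Suppose the prices lie in a polytope $\Lambda$. Describe $Y$ within its affine hull, so that it has a Slater point. Theorem 3.5(i) then gives an M-stationary point without any further constraint qualification.

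If $k$ coordinates of $x$ instead carry arbitrary nonconvex $C^1$ costs, there is a C-stationary point with at most $k$ defects. This bound does not depend on the size of the lower level.

### 5.2. Nonconvex functional constraints

Let $X$ and $W$ be nonempty compact sets defined by finitely many $C^1$ equations and inequalities. Suppose each system satisfies the Mangasarian–Fromovitz constraint qualification at its feasible points. By Theorem 3.1 and Proposition 2.5(a), every $C^1$ minimax problem on $X\times W$ has an ordinary KKT point with value between the max-min and min-max values. The sets may have any topology, and nothing is assumed about the constraints at infeasible points.

### 5.3. Nonconvex and equilibrium followers

Theorem 3.5 allows nonmonotone $H$ in case (i) and in its Fritz John form. It therefore covers traffic equilibria with asymmetric costs and KKT systems of nonconvex lower levels. If the lower level of (1.2) is nonconvex and must be solved globally, its solution graph is still compact when $g$ is continuous. Theorem 1.1 then applies to that graph directly.

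## 6. Conclusions

Zero-sum games with $C^1$ objectives have first-order stationary points on arbitrary compact sets. The order of the normal cone needed for one player is bounded by the nonconvexity of the other. For minimax bilevel problems, the resulting condition is C-stationarity with a bounded number of defects, and for regular strongly convex lower levels it cannot be strengthened.

We have proved minimality only for complementarity constraints. For general sets, $N^k_D$ may contain dispensable vectors, and identifying them remains open. Our existence proof does not give an efficient algorithm.

## Appendix A. Proofs of the auxiliary results in Sections 2 and 3

**Proof of Proposition 2.5.** In case (a), the multipliers $(\xi^\nu,\eta^\nu)$ are bounded. Otherwise, normalizing and passing to a limit would give a nonzero multiplier of order $k$ with $\mathcal R=0$. Any limit point proves stationarity.

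In case (b), let $D$ be a convex polyhedron or $K$. Then $E^k_D(u)\subset N^k_D(\bar u)$ for all $u$ near $\bar u$. For polyhedra this holds because nearby points have no additional active constraints. For $K$ at the origin it holds by homogeneity. Each $N^k_D(\bar u)$ is a finite union of polyhedral cones. Since the Jacobians are constant, the vectors $\mathcal R(z^\nu,\xi^\nu,\eta^\nu)$ eventually lie in the linear image of a product of these sets. That image is closed, so it contains $\nabla f(\bar z)$. ∎

**Proof of Lemma 3.2.** Let $s>0$. By Cellina's approximation theorem [5], there is a continuous map $\tau:X\times S\to S$ whose graph lies within distance $s$ of the graph of $T$. Extend it to a map $\mathbb R^n\times S\to S$ by Tietze's theorem followed by projection onto $S$. Then extend it to $\mathbb R^{n+m}$ as $\tau(x,\Pi_Sw)$.

Choose a smooth $\tilde\tau$ uniformly within $s$ of $\tau$, and a regular value $e$ of $(x,w)\mapsto w-\tilde\tau(x,w)$ with $|e|<s$. Let $\Sigma$ be the preimage of $e$. On $\Sigma$ we have $d_S(w)\le2s$. If also $x\in X$, then $(x,\Pi_Sw,\Pi_Sw)$ is within $5s$ of the graph of $T$. That graph is compact, so property 1 holds for small $s$.

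The projection $\Sigma\to\mathbb R^n$ is proper. Over a regular value $x$, its fiber consists of the zeros of $w\mapsto w-\tilde\tau(x,w)-e$, all of them nondegenerate. This map is a bounded perturbation of the identity, so the number of zeros is odd. ∎

**Proof of Lemma 3.3.** We use the following fact from Morse theory [7, Chapter I, Section 4]. Let $G$ be a Morse function satisfying the Palais–Smale condition, and let $c$ be its only possible critical value in $[c-s,c+s]$. Then the dimension of $H_n(\{G\ge c-s\},\{G\ge c+s\})$ equals the number of critical points at level $c$ whose Hessian has exactly $n$ positive eigenvalues. Hypothesis 1 gives the Palais–Smale condition and confines all critical points to a fixed ball.

Write $Z_t^a=\{G_t\ge a\}$. For $a\le\omega+1$, projection onto $x$ induces a map
$$H_n(Z^a_t,Z_t^{\omega+1})\to H_n(\mathbb R^n,\mathbb R^n\setminus\{x_0\})=\mathbb Z_2.$$
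Let $c(t)$ be the supremum of the levels $a$ for which this map is nonzero.

The map vanishes for $a>\omega$, since $Z^a_t$ then misses $\{x_0\}\times\mathbb R^m$. It is nonzero for $a\le\alpha$. Indeed, for a large regular radius $r$, the set $\Sigma\cap\{|x-x_0|\le r\}$ is a compact manifold in $Z_t^a$ with boundary in $Z_t^{\omega+1}$. Its fundamental class maps to the generator by Lemma 3.2. Thus $\alpha\le c(t)\le\omega$. Inclusions of pairs show that $c$ is nondecreasing.

Suppose $G_t$ is Morse but has no critical point at level $c=c(t)$ with exactly $n$ positive eigenvalues. Then $H_n(Z_t^{c-s},Z_t^{c+s})=0$ for small $s$. By the exact sequence of a triple,
$$H_n(Z_t^{c+s},Z_t^{\omega+1})\to H_n(Z_t^{c-s},Z_t^{\omega+1})$$
is onto. This contradicts the definition of $c(t)$. So such a critical point exists.

Since $\int_0^\ell c'\le\omega-\alpha$, there is $t\in(0,\ell)$ at which $G_t$ is Morse, $c$ is differentiable, and $c'(t)\le(\omega-\alpha)/\ell$. By the implicit function theorem and hypothesis 1, the critical points of $G_u$ for $u$ near $t$ form finitely many smooth nondegenerate branches of constant index.

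Some branch $z(u)$ with $n$ positive eigenvalues satisfies $c(u)=G_u(z(u))$ along a sequence $u\to t$, $u\ne t$. Hence $c(t)=G_t(z(t))$. Taking difference quotients and using $\nabla G_t(z(t))=0$ gives $c'(t)=\partial_tG_t(z(t))$. ∎

**Proof of Lemma 3.4.** The formulas follow by differentiating under the integral, and clearly $\theta_{D,\beta}\ge\frac12d_D^2$.

Let $\beta_\nu\to\infty$, $u_\nu\to u$, $d=d_D(u)$ and $s>0$. The ball $\{|a-u|<d+s\}$ has positive $\pi$-measure $c_s$. For large $\nu$, the integral defining $\theta_{D,\beta_\nu}(u_\nu)$ is therefore at least $c_se^{-\beta_\nu(d+2s)^2/2}$. Hence $\theta_{D,\beta_\nu}(u_\nu)\to d^2/2$. As the sequences were arbitrary, the convergence is uniform on compact sets.

On $\{|a-u|\ge d+4s\}$ we have
$$(1+|a|^2)e^{-\beta_\nu|u_\nu-a|^2/2}=O\big(e^{-(\beta_\nu-1)(d+3s)^2/2}\big).$$
So the integral of $1+|a|^2$ over this set with respect to $\pi_{\beta_\nu,u_\nu}$ tends to zero. The measures are therefore tight, with uniformly integrable second moments, and every weak limit is supported on $\Pi_D(u)$. ∎

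## Appendix B. Proof of the main result in Section 4

**Proof of Theorem 4.1.** By MPCC-LICQ, multipliers are locally bounded in terms of $v$, so $\mathcal C^n$ is closed. It is solvable by Theorem 3.1 and Proposition 2.5(a).

Let $\mathcal N$ be closed and solvable, and let $(\bar w,v)\in\mathcal C^n$. After a reduction in Step 1, we construct an objective whose only C-stationary point is $(0,\bar w)$ and whose gradient in $(y,\lambda)$ there is $v$. This gives $(\bar w,v)\in\mathcal N$.

*Step 1: coordinates.* Near $\bar w$, the equations
$$H+g_y'^T\mu=0,\qquad g_{y,i}=0\ \ (\text{if }\bar\mu_i>0),\qquad\mu_i=0\ \ (\text{if }g_{y,i}(\bar y)<0)$$
define a manifold $W_0$ that locally contains $W$. The active gradients of $g_y$ are independent, so $\mu$ is a smooth function of $(y,\lambda)$ on $W_0$. We regard $W_0$ as a submanifold of the $(y,\lambda)$-space. Strong convexity and linear independence also imply that the lower-level KKT pair is unique and Lipschitz in $\lambda$ near $\bar\lambda$ [23].

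By MPCC-LICQ, there is a chart $(a,b,r,o)$ of the $(y,\lambda)$-space, centered at $(\bar y,\bar\lambda)$, with the following properties.

- $W_0=\{o=0\}$.
- On $W_0$, $(a_i,b_i)=(-g_{y,i},\mu_i)$ for the biactive indices $i$.
- The coordinates $r_j$, $j\in I$, are the active components of $-g_\lambda$.

Locally, $W=\{o=0,\ (a_i,b_i)\in K,\ r_j\ge0\text{ for }j\in I\}$. The equations of $W_0$ have unrestricted multipliers. So the maximizer's C-stationarity conditions are
$$(\partial_{a_i}f,\partial_{b_i}f)\in N^1_K(a_i,b_i),\qquad\begin{cases}\partial_{r_j}f\le0&\text{if }j\in I\text{ and }r_j=0,\\ \partial_{r_j}f=0&\text{otherwise.}\end{cases}\tag{B.1}$$
In particular, at a C-stationary point,
$$a_i\partial_{a_i}f=b_i\partial_{b_i}f=r_j\partial_{r_j}f=0.\tag{B.2}$$

Let $(v^a,v^b,v^r,v^o)$ be the components of the covector $v$ in this chart. If $v_i^a>0=v_i^b$, move to a point with small $b_i>0$ and keep these components. The new pair lies in $\mathcal C^n$, is close to $(\bar w,v)$, and has $i$ no longer biactive. The case $v_i^b>0=v_i^a$ is symmetric. Since $\mathcal N$ is closed, we may assume that each biactive index is either a defect or satisfies $v^a_i,v^b_i\le0$.

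Put $\epsilon_i=1$ for defects and $\epsilon_i=-1$ for the other biactive indices. Put $s=(a-b,r)$, so that $|s|^2=|a|^2+|b|^2+|r|^2$ on $W$. Only the values of an objective near $X\times W$ matter, so the local modifications below extend to global smooth functions by a cutoff.

*Step 2: an objective with one stationary point.* On $W$ near $\bar w$ we have $|\lambda-\bar\lambda|\ge c|s|$ for some $c>0$. Let $\psi=|\lambda-\bar\lambda|^2/c^2$, so that $\psi\ge|s|^2$ there.

Let $\mathcal D_0=a\cdot\partial_a+b\cdot\partial_b+r\cdot\partial_r$. On $W$ we have $\mathcal D_0\lambda=\lambda-\bar\lambda+O(|s|^2)$. Hence $\mathcal D_0\psi>0$ for small $s\ne0$.

Take a nonincreasing cutoff $\chi$ on $[0,\infty)$ with small support and equal to $1$ near $0$. Define
$$\varphi=\chi(|s|^2)\,|s|^2+\big(1-\chi(|s|^2)\big)\psi$$
in the chart, and $\varphi=\psi$ elsewhere. Since $\psi\ge|s|^2$, we have $\mathcal D_0\varphi>0$ at the points of $W\setminus\{\bar w\}$ in the support of the cutoff. By (B.2), none of them is C-stationary for $-\varphi$.

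At the remaining points $\nabla_y\varphi=0$, so (2.4) gives $h=0$. Then (2.3) says that $\bar\lambda-\lambda$ is normal to $\Lambda$ at $\lambda$, which forces $\lambda=\bar\lambda$. Hence $(0,\bar w)$ is the only C-stationary point of $f_0=|x|^2-\varphi$. Near that point, $f_0$ is the quadratic form $|x|^2-|s|^2$.

*Step 3: a rotation.* There are at most $n$ defects, so we can assign a distinct coordinate $x_{l(i)}$ to each defect $i$. Let $\Theta$ rotate each plane $(x_{l(i)},s_i)$ through an angle depending smoothly on $|x|^2+|s|^2$. The angle is $\pi/2$ near the origin and $0$ outside a small ball on which $f_0=|x|^2-|s|^2$ and $|x|<1$. The map $\Theta$ preserves the norm and is a diffeomorphism.

Put $f_1=f_0\circ\Theta$ in that ball and $f_1=f_0$ elsewhere. In the ball, $f_1$ depends only on $(x,s)$, so $\partial_{a_i}f_1=-\partial_{b_i}f_1$. Condition (B.1) then forces both derivatives to vanish. Also, $f_1$ is even in each $r_j$, so $\partial_{r_j}f_1=0$ when $r_j=0$.

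Every C-stationary point in the ball therefore has $\nabla_{(x,s)}f_1=0$, and so is the origin. Near the origin,
$$f_1=\sum_l\epsilon'_lx_l^2+\sum_i\epsilon_i(a_i-b_i)^2-|r|^2,\qquad\epsilon_l'\in\{-1,1\}.\tag{B.3}$$

*Step 4: the prescribed gradient.* Let $\chi_1(x,s)\ge0$ be a cutoff equal to $1$ near the origin and supported where (B.3) holds. For $\tau>0$ let $\zeta(t)=\tau\tanh(t/\tau)$, and put
$$f=f_1+\chi_1\Big[\sum_i\big(v^a_i\zeta(a_i)+v^b_i\zeta(b_i)\big)+\sum_jv^r_j\zeta(r_j)+\langle v^o,o\rangle\Big].$$
Then $\nabla_xf=0$ and $\nabla_{(y,\lambda)}f=v$ at $(0,\bar w)$. Consider
$$\mathcal D_1=\sum_l\epsilon_l'x_l\partial_{x_l}+\sum_i\epsilon_i(a_i\partial_{a_i}+b_i\partial_{b_i})-r\cdot\partial_r.$$
At feasible points in the support of $\chi_1$, $\mathcal D_1f$ is a sum of three terms.

- The first is $\mathcal D_1f_1=2(|x|^2+|s|^2)$.
- The derivative of the bracket is nonnegative. Indeed, $\epsilon_iv_i^a\ge0$ and $\epsilon_iv_i^b\ge0$, while $v^r_j\le0$ for $j\in I$ and $v_j^r=0$ otherwise.
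- The term containing $\mathcal D_1\chi_1$ is $O(\tau)$ and vanishes on a fixed neighborhood of the origin.

For small $\tau$, it follows that $\mathcal D_1f>0$ at all these points other than the origin. But $\mathcal D_1f=0$ at a C-stationary point, by (B.2) and $\nabla_xf=0$. Thus $(0,\bar w)$ is the only C-stationary point of $f$. ∎
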